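# When Does the Greedy Direction Method of Multipliers Need a Condition Number in Its Step Size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Direction Method of Multipliers (GDMM) solves linear programs over products of simplices, such as MAP relaxations, by adding one state per simplex before each dual update. Its analyses scale the dual step by a Hoffman-type condition number. We show that, when the primal step minimizes a quadratic model, the need for this scaling depends on which state is added. If it is the Frank-Wolfe vertex, the scaling is necessary: for every dual step up to the penalty parameter, the method cycles on some three-state problem. If it is the best *inactive* state, the step sizes need only depend on a matrix norm and on a bound $s$ on the support size in each simplex. The iterates then converge linearly on every feasible instance, and their averages have error $O(\log T/T)$ with no Hoffman constant or pyramidal width in the bound. Shrinking the standard primal and dual steps by a factor $O(s^{3/2})$ suffices, and a factor $\Omega(s)$ is necessary. The cycling examples are general programs over a simplex, not local polytopes.

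## 1 Introduction

The LP relaxation of MAP inference has one simplex for each factor, and these simplices can be very large. GDMM [1, 2] keeps only a few states of each one active. An iteration adds one state per simplex, updates the active weights, drops the zeros, and takes a dual step of size $\eta$.

The analysis of Huang et al. [1] requires $\eta\lesssim\kappa\rho$. Here $\rho$ is the penalty parameter, and $\kappa$ combines a pyramidal width, a Hoffman-type constant and the number of factors. This quantity is not available to the user. The same paper reports a quantity that is easy to observe: the active sets have mean size between 1.66 and 12.7, on domains with up to a million states. We ask whether the size of the active sets can replace the condition number in the step-size rule.

The answer depends on a detail that the existing analysis does not see. That analysis needs the working set to contain the current support and the Frank-Wolfe vertex. One can ensure this by adding the best state overall, or by adding the best state that is not yet active. For primal steps that minimize a quadratic model, we prove the following.

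- With the best inactive state, a matrix norm and a bound $s$ on the supports determine safe constant step sizes (Theorems 1 and 2).
- With the Frank-Wolfe vertex, no such rule exists, even for three states. The restriction $\eta\lesssim\kappa\rho$ cannot be relaxed by more than a constant factor (Theorem 3).
- Even with the best inactive state, the steps must shrink polynomially in $s$ (Theorem 4).

A state that should enter but has to wait acts as a delay, which feeds energy into the primal-dual oscillation. Under the Frank-Wolfe rule it waits until it beats every active state, and this can take a constant fraction of a period. Under the other rule it waits only while other states are entering. Bounded supports then force a rapid turnover, which dissipates energy.

### 1.1 Related Works

The small-step analysis of GDMM follows Hong and Luo [3]. Gidel et al. [4] pointed out a gap in its use of their error bound, and gave an analysis whose constant dual step is again proportional to a Frank-Wolfe contraction factor. Garber et al. [5] report a problem in that analysis in turn. They prove an $O(1/T)$ rate for a different method, whose parameters depend on a quadratic-growth constant and on the geometry of the polytope. Single-loop methods that avoid such constants use time-varying parameters and guarantee $O(1/\sqrt T)$ over polytopes [6, 7, 8]. To our knowledge, linear convergence has not been shown before for a method that adds one state per dual update, discards zeros, and uses step sizes free of error-bound constants.

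With *complete* projections, such step sizes are classical [9, 10]. Each subproblem can then be solved by an inner active-set loop, as in AD³ [11]. Our question concerns the iteration without that loop, and we do not claim a better oracle complexity than the double-loop approach. For three-block ADMM, divergence is known [12], and no problem-independent dual step prevents it [13]. Our cycles have a single block and a different cause.

Lemma 2 below is the standard energy estimate for linearized ADMM [10]. Lemma 3 uses cyclic monotonicity over long lags, in the spirit of Zames-Falb multipliers [14, 15]. The triangular orbit of Theorem 3 resembles Shapley's cycle for fictitious play [16].

## 2 Problem Setup

Let $\mathcal M$ be a product of $n$ probability simplices, called blocks. We consider a feasible program

$$\mathrm{OPT}=\min_{z\in\mathcal M}\ \langle c,z\rangle\quad\text{s.t.}\quad Mz=0, \tag{1}$$

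with Augmented Lagrangian $\mathcal L(z,\mu)=\langle c,z\rangle+\langle\mu,Mz\rangle+\frac\rho2\|Mz\|^2$. The blocks are split into two groups, either of which may be empty. Write $M=M_1+M_2$, where $M_i$ keeps the columns of group $i$ and is zero elsewhere.

**Algorithm (GDMM).** Fix $\rho,\eta,Q>0$. Start from $z^0\in\mathcal M$ and $\mu^0=0$. For $t=1,2,\dots$, apply steps 1 and 2 simultaneously to the blocks $b$ of the first group, then to those of the second group, and then apply step 3.

1. Let $g_b^t$ be the gradient of $\mathcal L$ in block $b$ at the current point. Select a state $j$ and put $\mathcal A_b^t=\operatorname{supp}z_b^{t-1}\cup\{j\}$.
2. Let $z_b^t$ minimize $\langle g_b^t,x\rangle+\frac Q2\|x-z_b^{t-1}\|^2$ over probability vectors $x$ supported on $\mathcal A_b^t$.
3. Set $\mu^t=\mu^{t-1}+\eta Mz^t$.

The **Frank-Wolfe rule** selects a state of the block that minimizes $g_j^t$. The **inactive rule** minimizes over the states outside $\operatorname{supp}z_b^{t-1}$, and adds nothing if there are none. Ties are broken arbitrarily. A nonzero $\mu^0$ can be absorbed into $c$.

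Given an integer $s\ge1$, let $L>0$ satisfy

$$\|Mx\|^2\le L\|x\|^2,\qquad \|M_1\|^2\le L,\qquad \|M^TMz\|_\infty\le L \tag{2}$$

for all $x$ with at most $4s$ nonzeros per block and all $z\in\mathcal M$.

**MAP inference.** Here the constraints are $M_{if}z_f-z_i=0$. The variables form the first group and the factors form the second. No constraint touches two blocks of one group, so the iteration is an ordinary sequential pass. Suppose factors have arity at most $q$ and variables have degree at most $d$. For $x$ as in (2),

$$\|M_{if}x_f-x_i\|^2\le(\sqrt{4s}\,\|x_f\|+\|x_i\|)^2\le(4qs+d)\left(\|x_f\|^2/q+\|x_i\|^2/d\right).$$

Also $\|M_1\|^2\le d$ and $\|M^TMz\|_\infty\le\max(q,d)$. Hence $L=4qs+d$ is valid for every domain size.

## 3 Convergence Analysis

The symbol $\lesssim$ hides absolute constants. Let $C$ be a sufficiently large absolute constant. We use two parameter regimes.

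| Regime | Lag | Primal curvature | Dual step | Factor |
|---|---|---|---|---|
| (A) | $R=\lceil2^{Cs}\rceil$ | $Q\ge4\rho L$ | $\eta\le\rho/(16R^2)$ | $K=sR$ |
| (B) | $R=\lceil Cs^{3/2}\rceil$ | $Q\ge4R\rho L$ | $\eta\le\rho/(16R)$ | $K=s$ |

Regime (A) keeps a primal step of the standard order and shrinks only the dual step. Regime (B) shrinks both by a polynomial factor.

**Theorem 1** (Rate Without Condition Numbers). *Run GDMM on (1) with the inactive rule in regime (A) or (B). Suppose that every block of every iterate has at most $s$ nonzeros. Let $\mu^*$ be any optimal multiplier and put*

$$\Psi_T=\|\mu^*\|^2/\eta+KQn\log T .$$

*Then for $T>2R$, the average $\bar z=\frac1T\sum_{t=T+1}^{2T}z^t$ satisfies*

$$|\langle c,\bar z\rangle-\mathrm{OPT}|\lesssim\frac{\Psi_T}{T},\qquad\|M\bar z\|\lesssim\frac{\sqrt{\Psi_T/\eta}}{T}.$$

**Theorem 2** (Linear Convergence). *Under the same assumptions, $(z^t,\mu^t)$ converges R-linearly to a primal-dual solution of (1). The rate depends on the instance.*

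The support assumption always holds when $s$ is the largest domain size. For MAP inference this gives step sizes that depend only on domain sizes, arities and degrees.

One can also start at a vertex with $s=1$, and double $s$ and reset the parameters whenever a support exceeds it. This happens finitely often, so Theorem 2 applies to the last phase.

For the lower bounds we use one block with $k$ states and

$$M=\varepsilon\left(I-\mathbf 1\mathbf 1^T/k\right). \tag{3}$$

The uniform vector is the only feasible point, and every $L\ge\varepsilon^2$ satisfies (2). Put $\kappa=\rho\varepsilon^2/Q$. For $k=3$, this is the constant $\kappa$ of [1] up to an absolute factor.

**Theorem 3** (The Frank-Wolfe Rule Cycles). *Let $Q>0$ and $0<\eta\le\rho$. For a sequence of values $\varepsilon\to0$ and suitable $c,z^0$, GDMM with the Frank-Wolfe rule has nonconstant periodic iterates on (3) with $k=3$. One of these values satisfies $\kappa\le1/4$ and $\eta\lesssim\kappa\rho$.*

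On the same instances, the inactive rule converges whenever $\kappa\le1/4$ and $\eta/\rho$ is below an absolute constant, by regime (A) with $s=3$. To have $Q=\rho\|M\|^2$ as in [1], append an uncoupled two-state block of type (3) with norm $\sqrt{Q/\rho}$ and zero cost, started at its solution.

**Theorem 4** (The Steps Must Depend on $s$). *Let $s\ge8$, $Q>0$ and $8\rho/s\le\eta\le\rho$, and put $\varepsilon^2=16Q/(s^2\eta)$. For all large $k$ and suitable $c,z^0$, GDMM with the inactive rule has nonconstant periodic iterates on (3), each with at most $s$ nonzeros.*

Thus at $Q=4\rho L$, the step $\eta=8\rho/s$ is already unsafe. Likewise, the parameters $Q=4R\rho L$ and $\eta=\rho/(16R)$ are unsafe for $1\le R\le s/128$. In both cases $\varepsilon^2\le L$.

## 4 Conclusion

Excluding the active states from the greedy search removes the condition number from the step sizes of GDMM. Two gaps remain. The best exponent of $s$ in regime (B) lies between $1$ and $3/2$, and we do not know whether regime (A) can be made polynomial. The constant $C$ has not been optimized. We do not treat exact minimization of $\mathcal L$ over the working set, or the greedy factor selection in the second algorithm of [1].

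## 5 Proof Roadmap

We measure how far each restricted step is from a complete projection, and bound the total future error by the current step lengths. Sections 5 and 6 assume the hypotheses of Theorem 1. In both regimes,

$$4\rho L\le Q,\qquad16\eta R\le\rho,\qquad64\eta R^2L\le Q. \tag{4}$$

Define

$$v^t=z^t-z^{t-1},\quad r^t=Mz^t,\quad P=QI-\rho M_1^TM_1,\quad V_t=\tfrac12\|v^t\|_P^2+\tfrac\eta2\|r^t\|^2,$$

where $\|x\|_P^2=\langle x,Px\rangle$. Then $\frac34QI\preceq P\preceq QI$ and $V_t\le2Qn$. The gradients used by the algorithm are

$$g^t=c+M^T(\mu^{t-1}+\rho r^{t-1})+\rho M_2^TM_1v^t. \tag{5}$$

Let $\lambda^t$ be the blockwise constant vector of simplex multipliers in step 2. The reduced costs are

$$\nu^t:=g^t+Qv^t-\lambda^t=c+M^T(\mu^{t-1}+\rho r^t-\rho M_2v^t)+Pv^t-\lambda^t. \tag{6}$$

They vanish on $\operatorname{supp}z^t$ and are nonnegative on the working sets. A negative entry belongs to a state that is waiting to enter. Put

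$$\delta_b^t=-\min_{j\in b}\nu_j^t\ge0,\qquad N_b(t,t')=\langle\nu_b^t,z_b^{t'}\rangle,\qquad d_m^t=z^{t+m}-2z^t+z^{t-m}.$$

Write $\delta^t=(\delta_b^t)_b$ and $N=\sum_bN_b$. Note that $N_b(t,t)=0$ and $N_b(t,t-1)\ge0$.

The first two lemmas describe the error and how it enters the usual energy estimate.

**Lemma 1** (Delay Error). *If $\delta_b^t>0$, the selected state $j$ enters with $Qz_j^t\ge\delta_b^t$. Consequently $\|\delta^t\|\le Q\|v^t-v^{t-1}\|$ for $t\ge2$. Moreover, for $1\le m\le t$,*

$$N_b(t,t\pm m)\ge-\sqrt s\,\delta_b^t\,\|(d_m^t)_b\|. \tag{7}$$

For a primal-dual solution $(z^*,\mu^*)$, let $\nu^*\ge0$ be $c+M^T\mu^*$ minus its blockwise minima. Then $\langle\nu^*,z\rangle=\langle c,z\rangle+\langle\mu^*,Mz\rangle-\mathrm{OPT}$ on $\mathcal M$.

**Lemma 2** (Comparison). *Let $(\tilde z^t,\tilde\mu^t,\tilde\nu^t)$ be either the constant triple $(z^*,\mu^*,\nu^*)$ or the shifted run $(z^{t+m},\mu^{t+m},\nu^{t+m})$. Put $x^t=z^t-\tilde z^t$ and $E_t=\frac12\|x^t\|_P^2+\frac1{2\eta}\|\mu^t-\tilde\mu^t\|^2$. Then*

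$$E_t-E_{t-1}+\tfrac Q4\|x^t-x^{t-1}\|^2+\tfrac\eta4\|Mx^t\|^2\le-\langle\nu^t,\tilde z^t\rangle-\langle\tilde\nu^t,z^t\rangle .$$

To work with infinite tails, fix $a>2R$ and $\gamma\in(0,1)$ with $\gamma^{4R}\ge\frac12$. Write $[\![f_t]\!]=\sum_{t\ge a}\gamma^{t-a}f_t$. For bounded $f\ge0$ and $0\le i\le4R$,

$$[\![f_{t+i}]\!]\le2[\![f_t]\!],\qquad[\![f_t]\!]\le[\![f_{t+i}]\!]+\sum_{t=a}^{a+i-1}f_t. \tag{8}$$

We use the quantities

$$\Omega=\Omega_a=\sum_{|t-a|\le2R}V_t,\qquad D=\frac{[\![\|\delta^t\|^2]\!]}Q,\qquad Z=\Omega+sD,\qquad H_m=\frac{Q[\![\|d_m^t\|^2]\!]}{m^2},$$

$$A_i=Q[\![\|v^{t+i}-v^t\|^2]\!],\qquad\bar A_m=\frac1m\sum_{i=1}^mA_i,\qquad B_i=[\![\|r^{t+i}-r^t\|^2]\!].$$

All are finite, by Lemma 1 and the boundedness of $\mathcal M$. The next lemma bounds the fluctuations of the run, at every lag up to $R$, in terms of the delay error.

**Lemma 3** (Multi-step Progress). *For $1\le m\le R$, we have $\bar A_m\lesssim\Omega+\sqrt{sDH_m}$ and*

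$$A_m+H_m+\frac\rho mB_m+\frac1m\Big[\!\Big[\sum_b\big(|N_b(t,t+m)|+|N_b(t+m,t)|\big)\Big]\!\Big]\lesssim Z. \tag{9}$$

For regime (B) we also need to know that the delay error has a memory of only $s$ steps. Let $\beta_b^t$ be the largest value of $(g_i^{t+1}-g_i^t)-(g_j^{t+1}-g_j^t)$ over states $i,j$ of block $b$ with $z_i^t>0$ and $\nu_j^{t+1}<0$. Set $\beta_b^t=0$ if this value is negative or there is no such pair.

**Lemma 4** (Turnover). *For $t>s$, we have $\delta_b^t\le\sum_{l=t-s}^{t-1}\beta_b^l$.*

These lemmas lead to the main estimate.

**Lemma 5** (Total Delay). *Let $\omega=s$ in regime (A) and $\omega=s^2/R^2$ in regime (B). For every $a>2R$,*

$$\sum_{t\ge a}\|\delta^t\|^2\lesssim\omega Q\,\Omega_a .$$

**Proof of Theorem 1.** Put $S(T)=\sum_{t=2R+1}^TV_t$ and $J(T)=\sqrt n\sum_{t=2R+1}^T\|\delta^t\|$. Apply Lemma 2 with the constant triple. Since $-\langle\nu^t,z^*\rangle\le\sqrt n\|\delta^t\|$,

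$$E_T+\tfrac12S(T)+\sum_{t=2R+1}^T\langle\nu^*,z^t\rangle\le E_{2R}+J(T). \tag{10}$$

We have $\|\mu^{2R}\|\le2R\eta\sqrt{Ln}$, so (4) gives $E_{2R}\lesssim\|\mu^*\|^2/\eta+Qn$. By Cauchy-Schwarz and Lemma 5,

$$\begin{aligned}J(T)^2&\lesssim n\log T\sum_{t=2R+1}^T(t-2R)\|\delta^t\|^2\lesssim\omega Qn\log T\sum_{a=2R+1}^T\Omega_a\\&\lesssim\omega RQn\log T\,\big(RQn+S(T+2R)\big).\end{aligned}$$

In both regimes $(\omega+\sqrt\omega)R\le2K$. Young's inequality therefore gives

$$J(T)\le O(\Psi_T)+\tfrac14S(T+2R).$$

With (10), this yields $S(T)\le O(\Psi_T)+\frac12S(T+2R)$. We iterate this inequality, using $\Psi_{T+2jR}\le(1+j)\Psi_T$ and the fact that $S$ grows at most linearly. The result is $S(T)\lesssim\Psi_T$. Hence every term in (10) is $O(\Psi_T)$.

The feasibility bound follows from $M\bar z=(\mu^{2T}-\mu^T)/(\eta T)$ and $\|\mu^t-\mu^*\|^2\le2\eta E_t$. The objective bound follows from $\langle c,\bar z\rangle-\mathrm{OPT}=\langle\nu^*,\bar z\rangle-\langle\mu^*,M\bar z\rangle$ and $\|\mu^*\|^2\le\eta\Psi_T$. □

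**Proof of Theorem 2.** In this proof, $\Gamma$ denotes constants that may depend on the instance and the parameters. For the run shifted by $m=1$ we have $E_t=V_{t+1}$. Lemma 2 and (7) then give

$$V_{t+1}\le V_t+s\|\delta^t\|^2/Q .$$

The last term is summable by Lemma 5, and $S(T)=O(\log T)$. Hence $V_t\to0$ and $\delta^t\to0$.

Let $\mathcal T(z,\mu)=(c+M^T\mu+\mathcal N_{\mathcal M}(z),\,-Mz)$, where $\mathcal N_{\mathcal M}$ is the normal cone. Its zeros are the primal-dual solutions, and its graph is a finite union of polyhedra. For such a map, Robinson's theorem [17] states that $\operatorname{dist}(w,\mathcal T^{-1}(0))\le\Gamma\|y\|$ whenever $y\in\mathcal T(w)$ is small enough.

Let $\Delta_t$ be the distance from $(z^t,\mu^t)$ to the solution set, in the norm whose square defines $E_t$. In this norm, step $t$ has length $\sqrt{V_t}$. Since $-\lambda^t-\max(\nu^t,0)\in\mathcal N_{\mathcal M}(z^t)$, equation (6) gives

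$$\Delta_t^2\le\Gamma(V_t+\|\delta^t\|^2)\quad\text{for large }t.$$

Apply Lemma 2 with the solution nearest to $(z^{t-1},\mu^{t-1})$. Negative entries of $\nu^t$ occur only where $z^t$ vanishes, so

$$-\langle\nu^t,z^*\rangle\le\Gamma\|\delta^t\|\,\|z^t-z^*\|\le\Gamma\|\delta^t\|(\Delta_t+2\sqrt{V_t})\le\tfrac14V_t+\Gamma\|\delta^t\|^2 .$$

Therefore $\Delta_t^2+\frac14V_t\le\Delta_{t-1}^2+\Gamma\|\delta^t\|^2$. Summing over $t>a$ and using Lemma 5, we get $\sum_{t>a}V_t\le\Gamma\Omega_a$ for large $a$.

The tails $U_a=\sum_{t\ge a}V_t$ thus satisfy $U_{a+2R+1}\le\Gamma(U_{a-2R}-U_{a+2R+1})$, so they decay geometrically. So do the step lengths, and the limit is a solution because $\Delta_t\to0$. □

## 6 Proof of Lemmas

**Proof of Lemma 1.** Suppose $\nu_i^t=-\delta_b^t<0$. Then $i\notin\mathcal A_b^t$, so $\lambda_b^t-g_i^t=\delta_b^t$. The selected state $j$ was inactive and has $g_j^t\le g_i^t$. Since $\nu_j^t\ge0$, we get $Qz_j^t\ge\lambda_b^t-g_j^t\ge\delta_b^t$. As $v_j^t=z_j^t$ and $v_j^{t-1}\le0$, the second claim follows.

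For (7), note that $\nu_j^t<0$ forces $z_j^t=0$, and then $0\le z_j^{t\pm m}\le(d_m^t)_j$. At most $s$ entries of $z_b^{t\pm m}$ are nonzero, so Cauchy-Schwarz applies. □

**Proof of Lemma 2.** Let $w$ have at most $4s$ nonzeros per block. By (2) and (4), $\frac\rho2\|M_1w\|^2+\rho\|M_2w\|^2\le\frac Q4\|w\|^2$. Hence for every $y$,

$$\tfrac12\|w\|_P^2-\rho\langle M_2w,y\rangle\ge\tfrac Q4\|w\|^2-\tfrac\rho4\|y\|^2. \tag{11}$$

Take $w=x^t-x^{t-1}$. The right side of the lemma equals $\langle\nu^t-\tilde\nu^t,x^t\rangle$. Each block of $x^t$ sums to zero, so by (6) and the dual update this is

$$E_t-E_{t-1}+\tfrac12\|w\|_P^2-\rho\langle M_2w,Mx^t\rangle+(\rho-\tfrac\eta2)\|Mx^t\|^2 .$$

Now use (11) and $\eta\le\rho$. □

**Proof of Lemma 3.** Since $\langle\nu^{t+i},v^{t+i}\rangle=-N(t+i,t+i-1)\le0$,

$$N(t,t+m)=\sum_{i=1}^m\langle\nu^t,v^{t+i}\rangle\le-\sum_{i=1}^m\langle\nu^{t+i}-\nu^t,v^{t+i}\rangle .$$

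Put $w_i=v^{t+i}-v^t$. By (6), up to a blockwise constant,

$$\nu^{t+i}-\nu^t=Pw_i+M^T\Big(\eta\sum_{l=0}^{i-1}r^{t+l}+\rho(r^{t+i}-r^t)-\rho M_2w_i\Big).$$

We substitute this and use three identities:

$$\begin{aligned}2\langle Pw_i,v^{t+i}\rangle&=\|w_i\|_P^2+\|v^{t+i}\|_P^2-\|v^t\|_P^2,\\2\sum_{i=1}^m\langle r^{t+i}-r^t,Mv^{t+i}\rangle&=\|r^{t+m}-r^t\|^2+\sum_{i=1}^m\|Mv^{t+i}\|^2,\\2\sum_{i=1}^m\sum_{l=0}^{i-1}\langle r^{t+l},Mv^{t+i}\rangle&=\sum_{l=0}^{m-1}\big(\|r^{t+m}\|^2-\|r^{t+l}\|^2-\|r^{t+m}-r^{t+l}\|^2\big).\end{aligned}$$

Applying (11) with $w=w_i$ and $y=Mv^{t+i}$, we obtain

$$\begin{aligned}&N(t,t+m)+\frac Q4\sum_i\|w_i\|^2+\frac\rho2\|r^{t+m}-r^t\|^2\le\frac\eta2\sum_l\|r^{t+m}-r^{t+l}\|^2\\&\qquad+\frac12\sum_i\big(\|v^t\|_P^2-\|v^{t+i}\|_P^2\big)+\frac\eta2\sum_l\big(\|r^{t+l}\|^2-\|r^{t+m}\|^2\big).\end{aligned}$$

Take discounted sums. By (8), the second line contributes at most $m\Omega$, so

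$$[\![N(t,t+m)]\!]+\tfrac m4\bar A_m+\tfrac\rho2B_m\le\eta\sum_{i=1}^mB_i+m\Omega .$$

By (8) and the identity $Mv^{t+1}=\frac1m(r^{t+m}-r^t)-\frac1m\sum_iM(v^{t+i}-v^{t+1})$,

$$B_i\le2i^2B_1,\qquad B_1\le2B_m/m^2+4L\bar A_m/Q. \tag{12}$$

With (4), this gives $\eta\sum_iB_i\le\frac\rho4B_m+\frac m8\bar A_m$. By (7), the negative parts of the $N_b(t,t+m)$ have total discounted sum at most $m\sqrt{sDH_m}$. Therefore

$$\tfrac18\bar A_m+\tfrac\rho{4m}B_m\le\Omega+\sqrt{sDH_m}, \tag{13}$$

which proves the first claim.

Next, average the bound $A_m\le2A_i+4A_{m-i}$ over $1\le i\le m$ to get $A_m\le6\bar A_m$. Since $d_m^t=\sum_{l=0}^{m-1}(v^{t+m-l}-v^{t-l})$, inequality (8) gives $H_m\lesssim A_m+\Omega$. Substituting into (13) and using Young's inequality bounds $\bar A_m$, and hence the first three terms of (9), by $O(Z)$.

Finally, Lemma 2 for the run shifted by $m$ gives

$$[\![N(t,t+m)+N(t+m,t)]\!]\le E_{a-1}\le m\Omega .$$

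By (7) and (8), the negative parts of all the terms $N_b$ here have total discounted sum $O(mZ)$. The same bound therefore holds for their absolute values. □

**Proof of Lemma 4.** Fix a block and omit its index. Put $h_i^l=\lambda^l-g_i^l=Qv_i^l-\nu_i^l$.

Suppose $\delta^{l+1}>0$ is attained at state $j$. Then $z_j^l=z_j^{l+1}=0$, so $h_j^{l+1}=\delta^{l+1}$ and $h_j^l\le\delta^l$. By the definition of $\beta^l$,

$$\delta^{l+1}-\delta^l\le h_i^{l+1}-h_i^l+\beta^l\qquad\text{for every }i\in\operatorname{supp}z^l. \tag{14}$$

For these $i$ we have $h_i^l=Qv_i^l$ and $h_i^{l+1}\le Qv_i^{l+1}$. Over $\operatorname{supp}z^l$, the entries of $v^l$ have nonnegative sum and those of $v^{l+1}$ have nonpositive sum. Averaging (14) over $i$ gives

$$\delta^{l+1}\le\delta^l+\beta^l, \tag{15}$$

which also holds when $\delta^{l+1}=0$.

If $\delta^l=0$ for some $l\in[t-s,t]$, then (15) proves the lemma. Otherwise, by Lemma 1, a state enters at each of these $s+1$ steps. They cannot all stay in the support through time $t$. So some state $i$ enters at a time $l\ge t-s$ and first leaves at a time $l'\le t$.

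This state has $h_i^l\ge\delta^l$ and $h_i^{l'}<0$. Summing (14) over its stay gives $\delta^{l'}\le\beta^l+\dots+\beta^{l'-1}$. Now apply (15) from $l'$ to $t$. □

**Proof of Lemma 5.** It suffices to prove $D\lesssim\omega\Omega$ and let $\gamma\to1$. The constants in Lemma 3 do not depend on $C$. We treat the two regimes separately.

**Case 1: regime (A).** Let $\operatorname{Var}_m(t)$ be the mean squared deviation of $v^{t+1},\dots,v^{t+m}$ from their mean, and put $G_m=Q[\![\operatorname{Var}_m(t)]\!]$. Writing the variance through pairwise differences gives $G_m\le2\bar A_m$. Splitting a window into halves gives

$$\operatorname{Var}_{2m}(t)=\tfrac12\operatorname{Var}_m(t)+\tfrac12\operatorname{Var}_m(t+m)+\|d_m^{t+m}\|^2/(4m^2).$$

Also $\|\delta^{t+2}\|^2\le4Q^2\operatorname{Var}_2(t)$ by Lemma 1. Combining these facts with Lemma 3 and (8), we find an absolute $C_1\ge1$ such that, for $m\le R$,

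$$\begin{aligned}G_m&\le C_1(\Omega+\sqrt{sDH_m}),&G_m&\le C_1(\Omega+sD),\\G_{2m}&\ge G_m+\tfrac14H_m-C_1\Omega,&D&\le4G_2+C_1\Omega .\end{aligned}$$

Suppose $D>2048C_1^3s\Omega$. Then $G_2\ge D/8$. Whenever $G_m\ge D/8$, the first inequality gives $H_m\ge G_m^2/(4C_1^2sD)$. The third then gives

$$G_{2m}\ge G_m+G_m^2/(32C_1^2sD).$$

Put $x_j=G_{2^j}/(32C_1^2sD)$. As long as $2^j\le R$, we have $x_{j+1}\ge x_j+x_j^2$, and $x_j\le1$ by the second inequality. Hence $1/x_{j+1}\le1/x_j-\frac12$.

Since $1/x_1\le256C_1^2s$, this can last for at most $512C_1^2s$ steps. That contradicts $R\ge2^{Cs}$ for large $C$. So $D\lesssim s\Omega$.

**Case 2: regime (B).** Let $\|x\|_*^2=\sum_b\|x_b\|_\infty^2$. Choosing one column per block in (2) shows that $\|M^Ty\|_*^2\le L\|y\|^2$, and the same holds for $M_2^T$. By (5), $g^{t+1}-g^t=p^t+e^t$, where

$$p^t=\eta M^Tr^t,\qquad e^t=\rho M^TMv^t+\rho M_2^TM_1(v^{t+1}-v^t).$$

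In this regime $\rho L\le Q/R$. So (9) and (12), with $m=R$, give $\rho B_1\lesssim Z/R$. It follows that, for $1\le i\le R$,

$$[\![\|e^{t+1}\|_*^2]\!]+[\![\|p^{t+i}-p^t\|_*^2]\!]\lesssim\rho^2LB_1+\rho^2L^2A_1/Q\lesssim QZ/R^2. \tag{16}$$

It remains to control $p^t$ itself, on the states that matter. Fix a block and $t>R$, and omit the block index. Put $\bar p=\langle p^t,z^t\rangle$ and

$$\begin{aligned}\xi_+&=\sum_{l=t+1}^{t+R-1}(p^l-p^t+e^l)+Q(v^{t+R}-v^{t+1}),\\\xi_-&=\sum_{l=t-R}^{t-1}(p^l-p^t+e^l)+Q(v^t-v^{t-R}).\end{aligned}$$

Up to constant vectors, $\nu^{t+R}-\nu^{t+1}=(R-1)p^t+\xi_+$ and $\nu^t-\nu^{t-R}=Rp^t+\xi_-$.

Let $z_i^t>0$ and $\nu_j^{t+1}<0$, and let $\mathbf 1_i,\mathbf 1_j$ be the corresponding vertices. Pair the first identity with $\mathbf 1_j-z^t$ and the second with $\mathbf 1_i-z^t$. Using $N_b(t+1,t)\ge0$ and $\nu_i^t=N_b(t,t)=0$, we get

$$\begin{aligned}(R-1)(\bar p-p_j^t)&\le\delta^{t+R}+|N_b(t+R,t)|+2\|\xi_+\|_\infty,\\R\,(p_i^t-\bar p)&\le\delta^{t-R}+|N_b(t-R,t)|+2\|\xi_-\|_\infty .\end{aligned}$$

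Let $Y_b^t$ be the sum of the two terms $|N_b|$ on the right, and $X_b^t$ the sum of the other four. Define $\pi_b^t$ like $\beta_b^t$, with $p^t$ in place of $g^{t+1}-g^t$. Then $(R-1)\pi_b^t\le X_b^t+Y_b^t$. Also $\pi_b^t\le2\eta L\le Q/R^2$, by (4) and the last condition in (2). Hence

$$(\pi_b^t)^2\lesssim(X_b^t)^2/R^2+QY_b^t/R^3 .$$

By (8), (9) and (16), we have $[\![\|X^{t+R+1}\|^2]\!]\lesssim QZ$ and $[\![\sum_bY_b^{t+R+1}]\!]\lesssim RZ$. Since $\beta_b^t\le\pi_b^t+2\|e_b^t\|_\infty$, this gives

$$[\![\|\beta^{t+R+1}\|^2]\!]\lesssim QZ/R^2 .$$

For the remaining times $a-s\le t\le a+R$, we use the direct bound

$$\|\beta^t\|^2\lesssim\|p^t\|_*^2+\|e^t\|_*^2\lesssim(Q/R^2)(V_t+V_{t+1}).$$

These times contribute $O(Q\Omega/R^2)$. Lemma 4 now yields

$$D\le\frac sQ\sum_{i=1}^s[\![\|\beta^{t-i}\|^2]\!]\lesssim\frac{s^2}{R^2}(\Omega+sD).$$

Since $R^2\ge C^2s^3$, the term in $D$ is absorbed for large $C$. This leaves $D\lesssim(s^2/R^2)\Omega$. □

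## 7 Construction of the Cycles

The auxiliary symbols of this section are local to it. On the instance (3), put $\alpha=\eta\varepsilon^2/Q$ and $W^t=-g^{t+1}/Q$. The iteration becomes

$$z^{t+1}=\Pi(z^t+W^t),\qquad W^{t+1}=W^t-\alpha(z^{t+1}-\mathbf 1/k)-\kappa(z^{t+1}-z^t), \tag{17}$$

where $\Pi$ projects onto the face spanned by the working set. Any $W^0$ can be obtained by choosing $c$.

**Proof of Theorem 3.** Map the simplex by a similarity onto the triangle with vertices $a_0=(0,2)$, $a_1=(-\sqrt3,-1)$ and $a_2=(\sqrt3,-1)$. Put $h=\sqrt\alpha$ and $\zeta=\kappa/h=h\rho/\eta\ge h$. Take $W^0$ with sum zero, and let $x^t$ and $w^t$ be the images of the point $z^t$ and the vector $W^t/h$. Then

$$x^{t+1}=\Pi(x^t+hw^t),\qquad w^{t+1}=w^t-hx^{t+1}-\zeta(x^{t+1}-x^t),$$

and the Frank-Wolfe vertex maximizes $\langle w^t,a_j\rangle$. We construct a path of $\ell$ steps that rotates its initial state by $120^\circ$. By symmetry, the run then has period $3\ell$.

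*A trial path.* Let $\theta\in[2\pi/3,3\pi/4]$, and choose $\varepsilon$ so that $h=\theta/\ell$. Start on the edge $a_0a_1$, at

$$x^0=(-p,\,2-\sqrt3p),\qquad w^0=(h^2,-U).$$

Follow the recursion without projection, except that $x_2$ is set to $-1$ when it would first reach or pass $-1$, and is kept there. The required final state is

$$x^\ell=(2p-\sqrt3,\,-1),\qquad w^\ell=\tfrac12(\sqrt3U-h^2,\ U+\sqrt3h^2). \tag{18}$$

With time $\tau=th$, the unconstrained recursion is an Euler scheme for $\dot x=w$, $\dot w=-x$. Its error is $O(\zeta)$, uniformly for bounded data. In what follows, $\zeta$ is below a small absolute constant.

*Closing the path.* The first coordinates evolve linearly and independently of the second, with limits $x_1=-p\cos\tau$ and $w_1=p\sin\tau$. So the first coordinates of (18) determine $p$ and $U$ as continuous functions of $\theta$. These are within $O(\zeta)$ of

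$$p_0=\frac{\sqrt3}{2+\cos\theta}\in[1.15,1.34],\qquad U_0=\frac{2\sin\theta}{2+\cos\theta}\in[1.09,1.16].$$

In the limit, $x_2(\tau)=(2-\sqrt3p_0)\cos\tau-U_0\sin\tau$ until it reaches $-1$. Substitution shows that $x_2=-1$ and $w_2=-U_0/2$ at $\tau=\pi-\theta$. Before that time $x_2\le0$, so $w_2\le-U_0/2$.

The discrete height therefore decreases strictly until it is clipped, at time $\pi-\theta+O(\zeta)$. In particular $x_2^\ell=-1$. The clipped height is the maximum of $-1$ and the running minimum of the unclipped height. Hence the whole path is continuous in $\theta$.

After landing, $\dot w_2=1$. The defect in the last equation of (18) is thus $2\theta-\pi-U_0+O(\zeta)$. Its limit is $\pi/3-2/\sqrt3<0$ at $\theta=2\pi/3$, and at least $\pi/2-1.16>0$ at $\theta=3\pi/4$. Some intermediate $\theta$ therefore satisfies (18) exactly.

*GDMM follows this path.* At the start, $a_2$ is the unique maximizer of $\langle w^0,a_j\rangle$, so all three states are in the working set.

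The function $\sqrt3x_1-x_2+2$ vanishes on the edge $a_0a_1$. Before landing, its limit along the path is $2-2\cos\tau+U_0\sin\tau$, whose derivative is at least $U_0/2$ on $[0,\pi/3]$. So the path moves strictly away from that edge. It also avoids the edge $a_0a_2$, because $x_1<0$ and $x_2\le O(\zeta)$. Thus it stays interior, with all states active, until it lands.

Since $|x_1|\le1.34+O(\zeta)<\sqrt3$, the projection at landing only clips the height. Afterwards the support is $\{a_1,a_2\}$, and $f_t=\langle w^t,a_0-a_2\rangle$ satisfies

$$f_{t+1}-f_t=h\big(3+\sqrt3x_1^{t+1}+\sqrt3\zeta w_1^t\big)\ge h/2 .$$

By (18), $f_\ell=2\sqrt3h^2$. So $f_t<0$ from landing through time $\ell-1$. The state $a_0$ is not selected in this period, and the iterate stays on the bottom edge as required.

The construction works for all $\ell\ge\ell_0\rho/\eta$, where $\ell_0$ is absolute, and $\varepsilon\to0$ as $\ell\to\infty$. For the least such $\ell$, the value $\zeta$ is also bounded below by an absolute constant. The last claim follows from $\kappa\rho/\eta=\zeta^2$ and $\kappa=\zeta h\le1/4$. □

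**Proof of Theorem 4.** We construct a pulse that travels around the $k$ states. Here $\sqrt\alpha=4/s\le\frac12$ and $\alpha\le\kappa\le\sqrt\alpha/2$. Consider

$$X_0=0,\qquad X_1=u,\qquad X_{i+1}=(2-\alpha-\kappa)X_i-(1-\kappa)X_{i-1}+\alpha/k .$$

The characteristic roots are $\sigma e^{\pm\mathrm i\theta}$, where $\sigma^2=1-\kappa$, $0<\theta<\pi/2$ and

$$\theta\ge\sigma\sin\theta=\tfrac12\sqrt{4\alpha-(\alpha+\kappa)^2}\ge2\sqrt3/s .$$

Hence $\ell=\lfloor\pi/\theta\rfloor$ lies in $[2,s]$. With $\phi_i=\sigma^{i-1}\sin(i\theta)/\sin\theta$, the solution is

$$X_i=u\phi_i+\frac\alpha k\sum_{l=1}^{i-1}\phi_l .$$

We have $\phi_1=1$, $\phi_2,\dots,\phi_\ell\ge0$ and $\phi_{\ell+1}<0$. Choose $u$ so that $X_1+\dots+X_\ell=1$. As $k\to\infty$, $u$ tends to a positive limit. So for large $k$, we have $X_1,\dots,X_\ell>0>X_{\ell+1}$.

Let $\hat X_i=X_i$ for $0\le i\le\ell$, and $\hat X_i=0$ for $\ell<i\le k$. Define

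$$\hat W_0=u,\qquad\hat W_i=\hat W_{i-1}-\alpha(\hat X_i-1/k)-\kappa(\hat X_i-\hat X_{i-1}).$$

Then $\hat W_k=\hat W_0$, so both sequences extend with period $k$. Also $\hat X_i+\hat W_i=X_{i+1}$ for $0\le i\le\ell$.

Put $z_j^t=\hat X_{t-j}$ and $W_j^t=\hat W_{t-j}$, and call $t-j\bmod k$ the phase of state $j$. The second equation of (17) holds by construction.

Across the inactive phases $\ell+1,\dots,k$, the value $\hat W_i$ increases by $\alpha/k$ at each step. The inactive rule therefore selects the state in phase $k\equiv0$. On the working set, $z^t+W^t$ has entries $X_1,\dots,X_{\ell+1}$, and its projection is $(X_1,\dots,X_\ell,0)$. This is $z^{t+1}$, so the first equation of (17) holds too. □

## References

[1] X. Huang, I. E.-H. Yen, R. Zhang, Q. Huang, P. Ravikumar, I. S. Dhillon. Greedy direction method of multiplier for MAP inference of large output domain. AISTATS, 2017.

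[2] I. E.-H. Yen, X. Huang, K. Zhong, R. Zhang, P. Ravikumar, I. S. Dhillon. Dual decomposed learning with factorwise oracles for structural SVMs of large output domain. NIPS, 2016.

[3] M. Hong, Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. Math. Program., 2017.

[4] G. Gidel, F. Pedregosa, S. Lacoste-Julien. Frank-Wolfe splitting via augmented Lagrangian method. AISTATS, 2018.

[5] D. Garber, T. Livney, S. Sabach. Faster projection-free augmented Lagrangian methods via weak proximal oracle. arXiv:2210.13968.

[6] A. Yurtsever, O. Fercoq, V. Cevher. A conditional-gradient-based augmented Lagrangian framework. ICML, 2019.

[7] X. Wang, T. K. Pong, Z. Woodstock. A conditional-gradient-based single-loop augmented Lagrangian method for inequality constrained optimization. arXiv:2605.22539.

[8] M. Hough, S. A. Vavasis. A primal-dual Frank-Wolfe algorithm for linear programming. arXiv:2402.18514.

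[9] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.

[10] B. He, X. Yuan. On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers. Numer. Math., 2015.

[11] A. F. T. Martins, M. A. T. Figueiredo, P. M. Q. Aguiar, N. A. Smith, E. P. Xing. AD³: Alternating directions dual decomposition for MAP inference in graphical models. JMLR, 2015.

[12] C. Chen, B. He, Y. Ye, X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program., 2016.

[13] K. Xu, X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396.

[14] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

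[15] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[16] L. S. Shapley. Some topics in two-person games. Advances in Game Theory, 1964.

[17] S. M. Robinson. Some continuity properties of polyhedral multifunctions. Math. Program. Study 14, 1981.
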